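\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\y}{\mathrm{y}}
\newcommand{\E}{\mathbb{E}}

\title{Differential Equation Approximations for Population Games by Conditioning on the First Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a population game with finitely many strategies, Poisson revision clocks, and Lipschitz memoryless payoffs and revision protocol, the state of a large population is likely to stay near the solution of an ordinary differential equation over any fixed time interval. Kara and Martins gave an explicit bound, of order $1/N$ in the number of agents, on the probability that this fails when the two start at the same point. This article gives a short proof of their theorem, with a smaller bound and no restriction on $N$. The only probabilistic step is to condition once on the first revision. The proof uses no martingales, concentration inequalities, time discretization or Gr\"onwall lemma.
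\end{abstract}

\section{Introduction}
\label{sec:intro}

Population games describe how a crowd of interchangeable agents adapts to incentives that the crowd itself creates. They serve as models of route choice \citep{Smith1984}, of distributed control \citep{Quijano2017}, and of many economic interactions \citep{Sandholm2010}.

Each of $N$ agents holds one of $n$ strategies and reconsiders it at random times. The object of study is the population state $X^N(t)$, the vector that lists the share of each strategy at time $t$. Section~\ref{sec:model} gives the precise model.

\subsection{The Mean-Field Approximation}

A single revision moves $X^N$ by an amount of order $1/N$, while revisions occur at a rate of order $N$. One therefore expects $X^N$ to follow the solution $x$ of the ordinary differential equation (ODE) given by its average velocity. Over a horizon $T$ and with a tolerance $\epsilon$, the quality of this approximation is measured by
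\begin{equation}
\label{eq:failure}
\mathbb{P}\left(\sup_{t\in[0,T]}\|X^N(t)-x(t)\|_2\geq\epsilon\right).
\end{equation}
The supremum is inside the probability, so an estimate at each fixed time does not suffice.

\subsection{Towards a Shorter Proof}
\label{subsec:history}

For Lipschitz models with $X^N(0)\to x(0)$, \citet{Sandholm2003} deduced from a theorem of \citet{Kurtz1970} that \eqref{eq:failure} tends to $0$. \citet{Benaim2003} obtained an exponential rate in $N$. The usual short proof, set out by \citet[Section~4.1]{Darling2008}, splits off a martingale, computes its second moment, and applies Doob's inequality and Gr\"onwall's lemma. \citet{Warnke2019} gives a discrete-time counterpart based on the Azuma--Hoeffding inequality.

Two earlier proofs are designed to avoid martingales. \citet{Armbruster2016} uses Taylor's theorem and ODE estimates. His argument assumes bounded second derivatives, and it controls the mean-square error at each time rather than \eqref{eq:failure}. \citet{Kara2023} do bound \eqref{eq:failure} explicitly by elementary means, at the cost of a much longer argument than the martingale one.

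The proof given here is both short and elementary. We regard \eqref{eq:failure} as a function of the starting time and state. Conditioning on the first revision gives an exact equation for this function. An explicit quadratic satisfies the same relation as an inequality, and subtracting one from the other finishes the proof.

Both ingredients have a history. Bounding exit probabilities over a finite horizon by a Lyapunov function is the method of \citet{Kushner1967}. \citet{Pham2009} use the squared distance between trajectories as such a function for diffusions, and the time weighting that we apply to it is the one in \citet[Lemma~IV.1]{Liu2025}. For jump processes, the closest work that we know is by \citet{Peyre2009}, who builds a supermartingale from the time-weighted deviation of a collision model from its mean-field limit. The first-jump equation goes back to \citet{Feller1940}, and comparing hitting probabilities with other solutions of their equations is a textbook device \citep[Section~1.3]{Norris1997}.

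Our contribution is to combine these ideas into a complete proof of the theorem of Kara and Martins. The Lyapunov method normally rests on Dynkin's formula and the supermartingale maximal inequality, and neither is needed here. Like the bound of Kara and Martins, ours has order $1/N$. We do not recover the exponential rate of Bena\"im and Weibull.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states and proves the result.

\section{Population Games with $N$ Agents}
\label{sec:model}

We use the model and notation of \citet{Kara2023}; see also \citet[Chapter~10]{Sandholm2010}.

\subsection{Strategies and Payoffs}

The strategies are $1,\dots,n$, and $X_i^N(t)$ is the share of the $N$ agents that use strategy $i$ at time $t$. Thus $X^N(t)$ lies in the finite set $\mathbb{X}^N$, where
\[
\Delta:=\Big\{\y\in\mathbb{R}_{\geq0}^n \ \Big|\ \sum_{i=1}^n \y_i=1\Big\},
\qquad
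\mathbb{X}^N:=\{\y\in\Delta \mid N\y\in\mathbb{Z}^n\}.
\]
Payoffs are memoryless: in state $\y$ the payoff vector is $\mathcal{F}(\y)$, for a Lipschitz map $\mathcal{F}:\Delta\to\mathbb{R}^n$.

\subsection{Revisions}

Agents revise at the ticks of independent Poisson clocks of rate $\lambda>0$. Their choices are governed by a Lipschitz revision protocol $\mathcal{T}:\Delta\times\mathbb{R}^n\to\mathbb{R}_{\geq0}^{n\times n}$. In state $\y$, a revising agent with strategy $i$ adopts $j\neq i$ with probability $\mathcal{T}_{i,j}(\y,\mathcal{F}(\y))/\lambda$. These probabilities sum to at most $1$, and with the remaining probability the agent keeps $i$.

\subsection{The Resulting Markov Process}
\label{subsec:process}

Write $r:=\lambda N$ for the total revision rate and $\mathbf{e}^1,\dots,\mathbf{e}^n$ for the standard basis of $\mathbb{R}^n$. Started in state $\y$, the process $X^N$ stays there for an exponential time of rate $r$. It then moves to $\y+J_\y$ and starts afresh. The increment $J_\y$ is independent of the waiting time and has the law
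\begin{equation}
\label{eq:jump}
\mathbb{P}\left(J_\y=\frac{\mathbf{e}^j-\mathbf{e}^i}{N}\right)
=\frac{\y_i\,\mathcal{T}_{i,j}(\y,\mathcal{F}(\y))}{\lambda}
\qquad(i\neq j),
\end{equation}
with $J_\y=0$ otherwise. Paths are taken to be right-continuous.

\section{Main Results}
\label{sec:main}

The mean-field ODE is $\dot x=\Phi(x)$, where
\[
\Phi_i(\y):=\sum_{j=1}^n \y_j\mathcal{T}_{j,i}(\y,\mathcal{F}(\y))-\sum_{j=1}^n \y_i\mathcal{T}_{i,j}(\y,\mathcal{F}(\y)).
\]
The field $\Phi$ is Lipschitz on $\Delta$, and we fix a Lipschitz constant $L_\Phi>0$ for the Euclidean norm. From each initial point in $\Delta$, the ODE has a unique solution $x:[0,\infty)\to\Delta$, which is continuously differentiable \citep[Chapter~4]{Sandholm2010}.

We need only two facts about a revision, and both can be read off from \eqref{eq:jump}:
\begin{equation}
\label{eq:moments}
r\,\E[J_\y]=\Phi(\y),
\qquad
r\,\E\big[\|J_\y\|_2^2\big]\leq \lambda N\cdot\frac{2}{N^2}=\frac{2\lambda}{N}.
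\end{equation}

Our target is the following statement, which is Theorem~1 of \citet{Kara2023}. Its conditioning requires the initial point to lie in $\mathbb{X}^N$.

\begin{mdframed}
\noindent\textbf{\textit{The Approximation Result of Kara \& Martins:}}
\textit{Suppose that $\dot x=\Phi(x)$ and $x(0)=\mathrm{x}_0\in\mathbb{X}^N$. For $\epsilon,T>0$ and $N>\mathfrak{b}$,}
\begin{align}
&\mathbb{P}\left(\sup_{t\in[0,T]}\|X^N(t)-x(t)\|_2\geq\epsilon\ \Bigg|\ X^N(0)=\mathrm{x}_0\right)\nonumber\\
&\qquad\leq\frac{9\lambda\ell^*}{4N\epsilon^2L_\Phi}\big(e^{2L_\Phi T}-1\big)+\ell^*\mathcal{H}^N\left(\frac{T}{\ell^*}\right).
\label{eq:KM}
\end{align}
\textit{Here $\phi^{max}:=\max_{\y\in\Delta}\|\Phi(\y)\|_2$ and}
\begin{gather*}
\ell^*:=2\left\lceil\frac{Te\lambda}{\epsilon}\right\rceil,
\qquad
\mathcal{H}^N(\tau):=\frac{e^{-\lambda N\tau+1}}{2^{\lceil N\epsilon\rceil-1}},\\
\mathfrak{b}:=\left(\frac{2Te^{L_\Phi T}}{\epsilon}\left(L_\Phi+\frac{2\phi^{max}\lambda}{L_\Phi}\big(e^{2L_\Phi T}-1\big)\right)\right)^3.
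\end{gather*}
\end{mdframed}

The two most direct earlier routes to a bound of this kind each have a cost.
\begin{itemize}
\item Kara and Martins compare both $X^N$ and $x$ with the mean of $X^N$. This takes a small-time expansion of the variance, a union bound over a time grid, a Chernoff bound between grid points, a separate estimate of the bias, and two uses of Gr\"onwall's lemma.\footnote{The last step in the proof of their Lemma~2 replaces $3\epsilon$ by $\epsilon/2$. As written, this turns $1/\epsilon^2$ into $36/\epsilon^2$ rather than $9/(4\epsilon^2)$. Theorem~\ref{thm:main} below shows that \eqref{eq:KM} is nevertheless true as printed.}
\item The Doob--Gr\"onwall argument is short once the martingale theory of jump processes is in place. It gives a constant multiple of $\lambda Te^{2L_\Phi T}/(N\epsilon^2)$. This exceeds the main term of \eqref{eq:KM} when $L_\Phi T$ is large compared with $\ell^*$, so by itself it does not yield \eqref{eq:KM}.
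\end{itemize}

We prove the following stronger statement.

\begin{mdframed}
\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that $\dot x=\Phi(x)$ and $x(0)=\mathrm{x}_0\in\Delta$. For every $N\geq1$, $\y_0\in\mathbb{X}^N$ and $\epsilon,T>0$,
\begin{align}
&\mathbb{P}\left(\sup_{t\in[0,T]}\|X^N(t)-x(t)\|_2\geq\epsilon\ \Bigg|\ X^N(0)=\y_0\right)\nonumber\\
&\qquad\leq\frac{\lambda}{N\epsilon^2L_\Phi}\big(e^{2L_\Phi T}-1\big)+\frac{e^{2L_\Phi T}}{\epsilon^2}\|\y_0-\mathrm{x}_0\|_2^2.
\label{eq:main}
\end{align}
\end{theorem}
\end{mdframed}

If $\y_0=\mathrm{x}_0$, the second term vanishes. Since $9\ell^*/4\geq9/2$ and $\mathcal{H}^N>0$, the bound \eqref{eq:KM} follows, and it holds for every $N\geq1$. Theorem~\ref{thm:main} also shows that \eqref{eq:failure} tends to $0$ along any sequence of initial states converging to $\mathrm{x}_0$, which is the conclusion of Kurtz and Sandholm for this model.

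\subsection{Proof of Theorem~\ref{thm:main}}

Fix $N$, $\epsilon$, $T$ and the solution $x$, and put $c:=\lambda/(NL_\Phi)$. For $t\in[0,T]$ and $\y\in\mathbb{X}^N$, define
\begin{align*}
u(t,\y)&:=\mathbb{P}_{t,\y}\left(\sup_{s\in[t,T]}\|X^N(s)-x(s)\|_2\geq\epsilon\right),\\
v(t,\y)&:=\frac{1}{\epsilon^2}\Big(e^{2L_\Phi(T-t)}\big(\|\y-x(t)\|_2^2+c\big)-c\Big),
\end{align*}
where $\mathbb{P}_{t,\y}$ refers to a population started in state $\y$ at time $t$.\footnote{By right-continuity, the supremum can be restricted to the times $t+q(T-t)$ with rational $q\in[0,1]$. Hence $u$ is measurable in $t$, and the integrals below are defined.} We call the event in the definition of $u$ \emph{failure}. The two sides of \eqref{eq:main} are $u(0,\y_0)$ and $v(0,\y_0)$, so it suffices to show that $u\leq v$. The tools are:
\begin{itemize}
\item the law of total probability;
\item the Cauchy--Schwarz inequality in $\mathbb{R}^n$;
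\item the fundamental theorem of calculus.
\end{itemize}

We first record when failure would occur if nobody revised. Given $(t,\y)$, if some $s\in[t,T]$ satisfies $\|\y-x(s)\|_2\geq\epsilon$, let $\theta$ be the first such $s$ and put $\chi:=1$. Otherwise put $\theta:=T$ and $\chi:=0$. Both $\theta$ and $\chi$ are deterministic.

\subsubsection{An Equation for $u$}

\begin{lemma}
\label{lem:u}
For every $t\in[0,T]$ and $\y\in\mathbb{X}^N$,
\begin{equation}
\label{eq:u}
u(t,\y)=\chi e^{-r(\theta-t)}+\int_t^\theta re^{-r(s-t)}\,\E\big[u(s,\y+J_\y)\big]\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the time $s>t$ of the first revision, which has density $re^{-r(s-t)}$.

With probability $e^{-r(\theta-t)}$ we have $s>\theta$, so that $X^N=\y$ on $[t,\theta]$. If $\chi=1$, failure occurs at time $\theta$. If $\chi=0$, then $\theta=T$ and the continuous function $\|\y-x(\cdot)\|_2$ has maximum below $\epsilon$ on $[t,T]$, so failure does not occur. This gives the first term.

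If $s<\theta$, then $\|\y-x(\cdot)\|_2$ has maximum below $\epsilon$ on $[t,s]$. Failure on $[t,T]$ is therefore the same as failure on $[s,T]$. The process starts afresh from $\y+J_\y$ at time $s$, so this has conditional probability $\E[u(s,\y+J_\y)]$.
\end{proof}

\subsubsection{An Inequality for $v$}

\begin{lemma}
\label{lem:v}
For every $t\in[0,T]$ and $\y\in\mathbb{X}^N$,
\begin{equation}
\label{eq:v}
v(t,\y)\geq\chi e^{-r(\theta-t)}+\int_t^\theta re^{-r(s-t)}\,\E\big[v(s,\y+J_\y)\big]\,ds.
\end{equation}
\end{lemma}

\begin{proof}
For $s\in[t,T]$, write $d:=\y-x(s)$ and $w:=2e^{2L_\Phi(T-s)}/\epsilon^2$. Differentiating $v$ and using $L_\Phi c=\lambda/N$ gives the first line below. Expanding $\|d+J_\y\|_2^2$ and using \eqref{eq:moments} gives the second:
\begin{align*}
\partial_s v(s,\y)&=-w\Big(d\cdot\Phi(x(s))+L_\Phi\|d\|_2^2+\frac{\lambda}{N}\Big),\\
r\,\E\big[v(s,\y+J_\y)\big]-r\,v(s,\y)&\leq w\Big(d\cdot\Phi(\y)+\frac{\lambda}{N}\Big).
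\end{align*}
The right-hand sides sum to at most $0$, because $d\cdot(\Phi(\y)-\Phi(x(s)))\leq L_\Phi\|d\|_2^2$. Adding the two lines and multiplying by $e^{-r(s-t)}$, we obtain
\[
re^{-r(s-t)}\,\E\big[v(s,\y+J_\y)\big]\leq-\partial_s\Big(e^{-r(s-t)}v(s,\y)\Big).
\]
Hence the integral in \eqref{eq:v} is at most $v(t,\y)-e^{-r(\theta-t)}v(\theta,\y)$. Finally, $e^{2L_\Phi(T-\theta)}\geq1$ gives $v(\theta,\y)\geq\|\y-x(\theta)\|_2^2/\epsilon^2\geq\chi$.
\end{proof}

\subsubsection{Comparison of $u$ with $v$}

Let $m$ be the supremum of $u-v$ over $[0,T]\times\mathbb{X}^N$. It is finite, since $u\leq1$ and $v\geq0$. Suppose that $m>0$. Subtracting \eqref{eq:v} from \eqref{eq:u} gives, for every $(t,\y)$,
\[
u(t,\y)-v(t,\y)\leq m\int_t^\theta re^{-r(s-t)}\,ds\leq m\big(1-e^{-rT}\big).
\]
Taking the supremum yields $m\leq m(1-e^{-rT})<m$, a contradiction. Thus $u\leq v$, which proves Theorem~\ref{thm:main}. \qed

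\end{document}
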